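# ADDITIVE MEAN AND MULTIPLICATIVE VOLATILITY WITH INFINITELY MANY LAGS: MINIMAX RATES AND A SHARP MEMORY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an autoregression of fixed order with additive mean and multiplicative volatility, each component can be estimated at the one-dimensional rate. We determine what happens when the order is infinite and the values before the sample are arbitrary and unobserved. The mean and log-volatility components are bounded and Hölder of order $\beta\geqslant2$, with norms in $\ell_q$ for some $q<1$. The innovation density is unknown, smooth and light-tailed. The lags beyond $d=\lfloor n/\log n\rfloor$ have total size $O(d^{-\gamma})$. For the mean and the volatility alike, the minimax error over the first $d$ lags and a compact interval is $n^{-\min\{\beta/(2\beta+1),\,2\gamma\}}$, up to logarithmic factors. No stationarity, mixing or contraction is assumed. If $\gamma>\beta/(4\beta+2)$, all $2d$ curves are estimated simultaneously at exactly the sup-norm rate for a single curve, and for stationary ergodic solutions the estimator at each fixed lag has the oracle limit law. Below this threshold the one-dimensional rate is unattainable.

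**Keywords.** Additive mean; conditional centring; infinite-order autoregression; minimax rate; multiplicative volatility; oracle property; score matching.

## 1. INTRODUCTION

A shock to a financial market can affect risk for a long time, and there is seldom a reason to think that its influence ends at a particular lag. Yet nonparametric autoregressions are usually fitted with very few lags. Yang, Härdle and Nielsen (1999) proposed an additive mean together with a multiplicative volatility. They estimated both by the marginal integration method of Tjøstheim and Auestad (1994) and Linton and Nielsen (1995), and obtained one-dimensional rates for a geometrically mixing process of fixed order. Their kernel order grows with the number of lags, and they expected precision to deteriorate when that number is large.

We ask whether many lags must cost anything at first order. The model is

$$Y_t=\mu_t+\sigma_t\xi_t,\qquad \mu_t=c_m+\sum_{j=1}^\infty m_j(Y_{t-j}),\qquad \sigma_t^2=c_v\prod_{j=1}^\infty v_j(Y_{t-j}).\tag{1.1}$$

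Only $Y_1,\dots,Y_n$ are observed. The innovations $(\xi_t)_{t\geqslant1}$ are i.i.d. and independent of the presample $(Y_t)_{t\leqslant0}$, whose law is arbitrary.

Much is known in fixed dimension. Stone (1985) established the one-dimensional rate for additive regression. Linton (1997) and Mammen, Linton and Nielsen (1999) obtained the *oracle property*: a component is estimated as well as if the others were known. Wang and Yang (2007) proved this property for mixing autoregressions, and Kim and Linton (2004) treated generalized additive volatility.

In growing dimension, Gregory, Mammen and Wahl (2016) proved the oracle property for independent data. They assume sparsity of the regression, approximate sparsity of certain projections, and compatibility conditions on the design. Zhou and Raskutti (2018) gave prediction bounds for sparse additive autoregressive networks under mixing. With infinitely many lags, Linton and Mammen (2005) obtained one-dimensional rates when all lags share one curve up to parametric weights. Without additive structure, the rates of Hong and Linton (2020) are logarithmic.

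In (1.1) every lag has two curves of its own, and we impose no separate condition on the joint law of the lags. Put $g_j=\frac12\log v_j$, $g_0=\frac12\log c_v$, $m_0=c_m$ and $\lambda_t=\log\sigma_t$. With $\theta_j=(m_j,g_j)^{\rm T}$,

$$\eta_t:=(\mu_t,\lambda_t)^{\rm T}=\theta_0+\sum_{j\geqslant1}\theta_j(Y_{t-j}).$$

Let $\|f\|_\beta$ be the Hölder norm on $\mathbb R$. It bounds the derivatives of orders $0,\dots,k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constant of $f^{(k)}$. Fix $\beta\geqslant2$, $0<q<1$, $\gamma>0$, $L>0$, $B\geqslant2$, and a smooth symmetric probability density $Q$ supported in $[-1,1]$. Set $d=\lfloor n/\log n\rfloor$.

(A1) For $f=m$ and $f=g$, we have $|f_0|+(\sum_{j\geqslant1}\|f_j\|_\beta^q)^{1/q}\leqslant L$, and $\int f_jQ=0$ for $j\geqslant1$.

(A2) $\sum_{j>d}(\|m_j\|_\infty+\|g_j\|_\infty)\leqslant Ld^{-\gamma}$.

(A3) $E\xi_t=0$, $E\xi_t^2=1$ and $P(|\xi_t|>z)\leqslant B\exp(-z^{1/B})$. The density $p$ of $\xi_t$ is positive, and $|(p'/p)^{(k)}(z)|\leqslant B(1+|z|)^B$ for $0\leqslant k\leqslant2\beta+10$.

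Let $\mathcal P_n(\gamma)$ be the resulting class of processes. The constant $L$ need not be small, and large components may occur at any of the first $d$ lags. A fixed model with $\sum_{j\geqslant k}\|\theta_j\|_\beta=O(k^{-\gamma})$ satisfies the bounds in (A1) and (A2) for $q>1/(1+\gamma)$ and suitable $L$. The components are bounded, so linear growth of the mean is not covered.

We show that the unobserved past costs $n^{-2\gamma}$, up to logarithms. Treating the omitted lags as a bias, as is customary for long autoregressions since Berk (1974), would give $n^{-\gamma}$. The square has a simple explanation. To imitate an effect of lag $j$, the remote past must act on both $Y_{t-j}$ and $Y_t$.

The estimator rests on a differential form of marginal integration. Marginal integration weights by the reciprocal of the conditional density of one lag given the others. In an autoregression, the logarithmic derivative of that density is explicit. Put $\ell(y,\eta)=\log p\{(y-\mu)e^{-\lambda}\}-\lambda$ and fix a lag $j$. Let $\partial_s$ denote differentiation in $Y_s$ with all other observations held fixed. Applying $\partial_s$ to the log density of $(Y_1,\dots,Y_{s+j-1})$ given the presample yields

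$$Z_s=\ell_y(Y_s,\eta_s)+\sum_{k=1}^{j-1}\ell_\eta(Y_{s+k},\eta_{s+k})^{\rm T}\theta_k'(Y_s).\tag{1.2}$$

For smooth, compactly supported $w$, integration by parts gives

$$E[\{w'(Y_s)+w(Y_s)Z_s\}\,\eta_{s+j}]=-E\{w(Y_s)\theta_j'(Y_s)\}.\tag{1.3}$$

Every other component has disappeared. Moreover, (1.2) is a summable series of functions of a few variables, however large $j$ is.

Several ingredients come from earlier work. Integration by parts against a score is the device of Härdle and Stoker (1989), and we estimate the score by the criterion of Hyvärinen (2005). The pilot fit uses an $\ell_1$ argument like that of Greenshtein and Ritov (2004). Its correction follows the debiasing principle of Zhang and Zhang (2014) and Chernozhukov *et al.* (2018). In place of mixing we use conditional centring, an idea from random fields (Comets and Janžura, 1998; Chatterjee, 2007; Deb, 2025). Lemma 4.1 supplies the one-sided version needed here.

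Section 2 defines the estimators and states the theorems. Section 3 applies them to asymmetry in volatility. Section 4 contains the proofs.

## 2. THE ESTIMATORS

We estimate the components on $[-A,A]$, where $A\geqslant2$ is fixed. Write $k_b(y)=k(y/b)/b$ for any kernel $k$.

(A4) The kernel $K$ is symmetric, Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\int z^kK(z)\,dz=0$ for $1\leqslant k<\beta$. The bandwidth satisfies $1/\log n\leqslant hn^{1/(2\beta+1)}\leqslant\log n$.

Let $\hat E$ denote the average over $s\in S=\{d+1,\dots,n-d\}$, and put $R=(\log n)^{B+1}$. Take a smooth, compactly supported kernel $\bar K$ of order $\bar k=2\lceil\beta\rceil+2$, and set

$$\hat\varphi(y)=\hat E\,\bar K_{\bar h}(Y_s-y),\qquad \bar h=n^{-1/(2\bar k+2)}.$$

All minimizers below are chosen measurably, with an error of at most $1/n$ in the criterion.

*Step 1: a pilot fit.* Let $f=(f_0,\dots,f_d)$ range over the sequences satisfying (A1), and write $f[t]=f_0+\sum_{j=1}^d f_j(Y_{t-j})$. The penalties $P_m,P_g\geqslant0$ are specified below. Let $\hat m$ minimize

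$$n^{-1}\sum_{t=d+1}^n(Y_t-f[t])^2+P_m(f),$$

and put $\hat\mu_t=\hat m[t]$. Let $\hat g$ minimize

$$n^{-1}\sum_{t=d+1}^n\{f[t]+\tfrac12(Y_t-\hat\mu_t)^2e^{-2f[t]}\}+P_g(f).$$

Put $\hat\lambda_t=\hat g[t]$, $\hat\theta_j=(\hat m_j,\hat g_j)^{\rm T}$ and $\hat\eta_t=(\hat\mu_t,\hat\lambda_t)^{\rm T}$.

*Step 2: the score.* For each $j\leqslant d$, consider the families

$$G_s={\rm Re}\sum_{k=0}^{j-1}\sum_\nu(K_h*a_{k\nu})(Y_s)\exp\{{\rm i}\nu^{\rm T}(Y_{s+k},\hat\eta_{s+k})\}.\tag{2.1}$$

Here $\nu\in(\pi/2R)\mathbb Z^3$, $|\nu|\leqslant n$, and the complex functions $a_{k\nu}$ satisfy

$$\sum_{k,\nu}(1+|\nu|)^5\|a_{k\nu}\|_1\leqslant R^{B+10},$$

where $\|\cdot\|_1$ is the Hölder norm of order one. Fix a smooth, compactly supported $\chi\geqslant0$ that equals one on $[-A-2,A+2]$. Let $\hat Z$ minimize

$$\hat E[\tfrac12\chi(Y_s)G_s^2+\partial_s\{\chi(Y_s)G_s\}]\tag{2.2}$$

over these families. The fitted functions $\hat\theta_k$ are held fixed when $\partial_s$ is applied.

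*Step 3: the correction.* Define

$$\Phi_x(y)=\int_{-\infty}^y\{K_h(z-x)-Q(z)\}\,dz,\qquad w=\Phi_x/\hat\varphi,$$

$$\rho(y,\eta)=\big(y-\mu,\ \tfrac12\{(y-\mu)^2e^{-2\lambda}-1\}\big)^{\rm T}.$$

The estimator $\tilde\theta_j=(\tilde m_j,\tilde g_j)^{\rm T}$ is

$$\tilde\theta_j(x)=K_h*\hat\theta_j(x)+\hat E\big[\{w'(Y_s)+w(Y_s)\hat Z_s\}\,\rho(Y_{s+j},\hat\eta_{s+j})\big].\tag{2.3}$$

It is set to zero if $\hat\varphi$ is not positive on $[-A-3,A+3]$.

The three steps are run twice. The first run has no penalties and gives $\tilde\theta_j^{(1)}$ on $[-A-1,A+1]$. The second uses

$$P_m(f)=\max_{1\leqslant j\leqslant d}\ \sup_{|x|\leqslant A+1}|f_j(x)-\tilde m_j^{(1)}(x)|^2$$

and the analogous $P_g$. Its output is the final estimator $\tilde\theta_j$, and $\tilde v_j=\exp(2\tilde g_j)$. The procedure uses $\beta,q,L$ and $B$, but neither $\gamma$ nor $p$. We make no claim about its computational cost.

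Write $\rho_t=\rho(Y_t,\eta_t)=(\sigma_t\xi_t,(\xi_t^2-1)/2)^{\rm T}$. The first theorem reduces the estimation of all components to univariate smoothing.

**THEOREM 1.** *Under (A1)–(A4) there are $c,C>0$ such that, for large $n$ and uniformly over $\mathcal P_n(\gamma)$, the following holds with probability at least $1-C/n$:*

$$\max_{1\leqslant j\leqslant d}\sup_{|x|\leqslant A}\left|\tilde\theta_j(x)-K_h*\theta_j(x)-\frac{\hat E\,K_h(Y_s-x)\rho_{s+j}}{\hat\varphi(x)}\right|\leqslant\frac{e^{-(\log n)^c}}{(nh)^{1/2}}+\frac{(\log n)^C}{n^{2\gamma}}.\tag{2.4}$$

*For $h=(\log n/n)^{1/(2\beta+1)}$, with the same probability,*

$$\max_{1\leqslant j\leqslant d}\sup_{|x|\leqslant A}|\tilde\theta_j(x)-\theta_j(x)|\leqslant C\left(\frac{\log n}n\right)^{\beta/(2\beta+1)}+\frac{(\log n)^C}{n^{2\gamma}}.\tag{2.5}$$

For a limit law, the sample averages have to converge. Ergodicity is enough. By a stationary solution we mean a strictly stationary process that satisfies (1.1) for all $t\in\mathbb Z$, with $\xi_t$ independent of $(Y_u)_{u<t}$.

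**THEOREM 2.** *Let $(Y_t)$ be a stationary ergodic solution of a fixed model, with marginal density $\varphi$. Suppose that (A1)–(A4) hold for all large $n$, with $\gamma>\beta/(4\beta+2)$. Then, for fixed $j\geqslant1$ and $|x|\leqslant A$,*

$$(nh)^{1/2}\{\tilde\theta_j(x)-K_h*\theta_j(x)\}\xrightarrow{\rm D}{\rm N}\{0,\Sigma_j(x)\},$$

*where*

$$\Sigma_j(x)=\frac{\int K^2}{\varphi(x)}\begin{pmatrix}s_{j2}(x)&s_{j1}(x)E\xi_1^3/2\\ s_{j1}(x)E\xi_1^3/2&(E\xi_1^4-1)/4\end{pmatrix}$$

*and $s_{jl}(x)$ is the continuous version of $E(\sigma_t^l\mid Y_{t-j}=x)$. The convergence is joint over finitely many distinct pairs $(j,x)$, with independent limits.*

An oracle who knew the remaining terms of the model could smooth $m_j(Y_{t-j})+\sigma_t\xi_t$ and $v_j(Y_{t-j})\xi_t^2$ against $Y_{t-j}$. The matrix $\Sigma_j(x)$ is the usual variance formula for that problem with equivalent kernel $K$, written for $(m_j,g_j)$. The bias $K_h*\theta_j-\theta_j$ involves no other component.

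The last theorem shows that both terms in (2.5) are necessary, apart from the logarithm in the second.

**THEOREM 3.** *There is $c>0$ such that the following hold for large $n$, for $f=m$ and for $f=g$, and for every estimator $\check f$. They hold even if the innovations are known to be Gaussian.*

(i) *For every $1\leqslant j\leqslant d$,*
$$\sup_{\mathcal P_n(\gamma)}P\{|\check f-f_j(1)|\geqslant cn^{-2\gamma}/\log n\}\geqslant1/3.$$

(ii) *For $m_1$, the bound in (i) remains true when the supremum is restricted to stationary solutions.*

(iii) *For the whole first curve,*
$$\sup_{\mathcal P_n(\gamma)}P\Big\{\sup_{|x|\leqslant A}|\check f(x)-f_1(x)|\geqslant c(\log n/n)^{\beta/(2\beta+1)}\Big\}\geqslant1/3.$$

The minimax exponent over $\mathcal P_n(\gamma)$ is therefore $\min\{\beta/(2\beta+1),2\gamma\}$, separately for the mean and for the volatility. For $\gamma>\beta/(4\beta+2)$ the rate is exactly that of Stone (1982) for one curve. At and below the threshold we do not determine the power of the logarithm. For the volatility, the proof of (i) uses a nonstationary presample.

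## 3. AN APPLICATION

Yang, Härdle and Nielsen (1999) found skewed volatility curves in a two-lag fit to exchange rate returns, and left the significance of this feature open. In a fit with few lags, such a feature could also be caused by lags that were omitted. Theorem 2 gives a test that allows every other lag to be present. Let $\hat\kappa$ be the average under $\hat E$ of the squared second coordinate of $\rho(Y_s,\hat\eta_s)$. For $0<x\leqslant A$, put

$$T_j(x)=\frac{(nh)^{1/2}\{\tilde g_j(x)-\tilde g_j(-x)\}}{[\hat\kappa\,\{1/\hat\varphi(x)+1/\hat\varphi(-x)\}\int K^2]^{1/2}}.$$

**COROLLARY 3.1.** *Under the assumptions of Theorem 2, $T_j(x)\xrightarrow{\rm D}{\rm N}(0,1)$ if $v_j$ is even. If $v_j(x)\neq v_j(-x)$, then $|T_j(x)|\to\infty$ in probability.*

No undersmoothing is needed, because the two biases cancel under the null hypothesis. As an example, let $\beta=2$ and $\|\theta_j\|_2=O(j^{-\alpha})$. Then (A2) holds with $\gamma=\alpha-1$, and the memory condition of Theorem 2 is met as soon as $\alpha>6/5$.

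## 4. PROOFS

For the upper bounds we condition on the presample. All bounds are uniform in it, in $\mathcal P_n(\gamma)$, in $j\leqslant d$ and in $x$. The notation $\tilde O(a)$ means a quantity bounded by $(\log n)^Ca$. The symbol $\iota$ stands for $\exp\{-(\log n)^c\}$, where $c>0$ may change from line to line. Thus $\tilde O(\iota)\leqslant\iota$ and $n^{-c}\leqslant\iota$ for large $n$. Put

$$r=(nh)^{-1/2},\qquad\varepsilon=n^{-1/4}+d^{-\gamma},\qquad A_n=(\log n)^{1/(2B+2)}.$$

By (A4), $h^\beta=\tilde O(r)$ and $r=\tilde O(n^{-2/5})$.

By (A1), $|\mu_t|,|\lambda_t|\leqslant L$. By (A3), the sample therefore lies in the cube $\mathcal C=[-R,R]^n$, except with probability smaller than any power of $1/n$. On $\mathcal C$ we have $\xi_t=\tilde O(1)$.

The bound on $p'/p$ gives

$$e^{-C(1+|z|)^{B+1}}\leqslant p(z)\leqslant C(1+|z|)^BP(|\xi_1|>|z|-1).$$

Hence the derivatives of $p$ up to order $\bar k$ are bounded. So are those of the random density

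$$\bar\varphi(y)=\hat E\,\sigma_s^{-1}p\{(y-\mu_s)/\sigma_s\}.$$

This density is bounded below on fixed compact sets, and is at least $\exp\{-C(\log n)^{1/2}\}$ on $[-A_n-1,A_n+1]$.

For a function $U$ on $\mathcal C$, let ${\rm osc}_uU$ be its largest change when only coordinate $u$ is altered. Let $p_t$ be the joint density of $Y_1,\dots,Y_t$. The following lemma takes the place of a mixing inequality.

**LEMMA 4.1.** *For $s\in S$, let $U_s$ be a real function of $y_1,\dots,y_{s+j-1}$. Suppose that, on $\mathcal C$,*

$$\int_{-R}^RU_s\,p_{s+j-1}\,dy_s=0,\qquad|U_s|\leqslant M,\qquad\sum_{s'<s}{\rm osc}_sU_{s'}\leqslant M.$$

*Then, for all $V,z>0$,*

$$P\Big\{Y\in\mathcal C,\ \sum|U_s|\leqslant V,\ \Big|\sum U_s\Big|>6(MVz)^{1/2}+16Mz\Big\}\leqslant2e^{-z}.$$

PROOF. Let $|a|\leqslant1/(16M)$ and $X_s=\sum_{s'\leqslant s}(aU_{s'}-8Ma^2|U_{s'}|)$. Since $e^v\leqslant1+v+v^2$ for $|v|\leqslant1$,

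$$e^{X_s}\leqslant e^{X_{s-1}}(1+aU_s-5Ma^2|U_s|).$$

Let $X^0$ be $X_{s-1}$ evaluated at $y_s=0$. We have ${\rm osc}_sX_{s-1}\leqslant\frac32|a|M$, so $|e^{X_{s-1}}-e^{X^0}|\leqslant2|a|Me^{X_{s-1}}$. As $X^0$ does not depend on $y_s$, the centring condition gives

$$\int_{-R}^Re^{X_{s-1}}aU_s\,p_{s+j-1}\,dy_s\leqslant2Ma^2\int_{-R}^Re^{X_{s-1}}|U_s|\,p_{s+j-1}\,dy_s.$$

Let $I_s$ indicate that $|Y_t|\leqslant R$ for $1\leqslant t<s+j$. The two displays show that

$$E(I_se^{X_s})\leqslant E(I_se^{X_{s-1}})\leqslant E(I_{s-1}e^{X_{s-1}})\leqslant\dots\leqslant1.$$

Apply Markov's inequality with $a=\pm\min\{1/(16M),(z/8MV)^{1/2}\}$. ∎

We shall apply the lemma to fitted functions by expanding them in a deterministic dictionary. Fix $j$. For a family $G=(G_s)$, where $G_s$ depends only on observations before time $s+j$, define

$$\delta_s(G)=\partial_sG_s+Z_sG_s,$$

$$[G]_0=\max_s\sup_{\mathcal C}|G_s|+\max_u\sum_s{\rm osc}_uG_s,\qquad[G]=[G]_0+[(\partial_sG_s)_s]_0.$$

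Both norms are submultiplicative. By (A1), $\sum_s{\rm osc}_u\eta_{s+k}\leqslant C$. Hence (1.2) and (A3) give $[Z]_0=\tilde O(1)$.

A *letter* is one of the following families:

- $\exp({\rm i}\omega Y_{s+k})$, for $-d\leqslant k<j$;
- $\exp({\rm i}\kappa^{\rm T}\eta_{s+k})$, for $0\leqslant k\leqslant j$;
- $\sigma_{s+j}$ or $1/\sigma_{s+j}$;
- a coordinate of $u_{s+k}/\varepsilon$, for $0\leqslant k\leqslant j$, where $u_t=\sum_{i>d}\theta_i(Y_{t-i})$;
- an indicator $O_{s+k}=1\{|Y_{s+k}|>A_n\}$, for $-d\leqslant k<j$ and $k\neq0$.

Frequencies are multiples of $\pi/2R$, bounded by $n^8$. The norm $[\,\cdot\,]$ is $O(1+|\omega|)$ for the first kind, $O\{(1+|\kappa|)^2\}$ for the second, and $O(1)$ for the others. The last two kinds do not depend on $Y_s$.

A *word* is a product of at most eight letters, possibly none. There are $n^{O(1)}$ words, and they are uniformly bounded. The weight of a word is the product of $1+[\,\cdot\,]$ over its letters. For a combination $G=\sum c_WW$ of words, the *mass* is $\sum|c_W|$ and the *size* is $\sum|c_W|\,{\rm weight}(W)$. Both are submultiplicative. The coefficients may depend on the data and are held fixed under $\partial_s$.

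To expand $f(Y_{s+k})$, multiply $f$ by a smooth cutoff that equals one on $[-R,R]$, and take its Fourier series of period $4R$. Parseval's identity gives $\sum(1+\omega^2)^l|c_\omega|^2\leqslant C\|f\|_l^2$ for $l=1,2$. By Cauchy–Schwarz, splitting at frequency $\|f\|_2/\|f\|_1$ for the second bound,

$${\rm mass}=\tilde O(\|f\|_1),\qquad{\rm size}=\tilde O(\|f\|_1^{1/2}\|f\|_2^{1/2})=\tilde O(\|f\|_\infty^{1/4}\|f\|_2^{3/4}).\tag{4.1}$$

Frequencies above $n^8$ change $f$ and $f'$ by $\tilde O(n^{-4}\|f\|_2)$. This is negligible in every bound below, and we discard them.

Fix a smooth probability density $k^\circ$ supported in $[-2,2]$, with $|K|\leqslant Ck^\circ$. A *test function of bandwidth $b$* is

$$\Phi(y)=\int_{-\infty}^y\{k_b(z-x)-Q(z)\}\,dz,$$

where $k\in\{K,k^\circ,K^2/\int K^2\}$, $|x|\leqslant R/2$ and $b\in\{h,\varepsilon^{2/3}\}$. We write $\Phi G$ for the family $\Phi(Y_s)G_s$. The product rule gives

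$$k_b(Y_s-x)G_s=\delta_s(\Phi G)+Q(Y_s)G_s-\Phi(Y_s)\delta_s(G).\tag{4.2}$$

**LEMMA 4.2.** *With probability $1-O(1/n)$, the following hold for all combinations $G$ of words.*

(a) *$\hat Ef(Y_s)-\int f\bar\varphi$ is $\tilde O(n^{-1/2})$ times the total variation of $f$. Also $n^{-1}\sum_{t=1}^n1\{|Y_t|>A_n\}\leqslant\iota$.*

(b) *For a test function of bandwidth $b$, $\hat E\,\delta_s(\Phi G)=\tilde O\{(nb)^{-1/2}{\rm size}(G)\}$. The same holds for $\Phi=\chi$, with $b=1$.*

(c) *Let $\zeta_t$ be $\xi_t$ or $\xi_t^2-1$. If $H$ is $1$, $Q$, $\Phi_x$ or $(\cdot-x)K_h(\cdot-x)$, then*
$$\hat E\,H(Y_s)G_s\zeta_{s+j}=\tilde O\{n^{-1/2}{\rm mass}(G)\}.$$
*For $H=1$ and $j=1$ the average may also be taken over $d\leqslant s<n$. If $H=K_h(\cdot-x)$, the bound is $\tilde O\{r\,{\rm mass}(G)\}$.*

(d) *If every word of $G$ contains an indicator, then (b) with $b=h$ and the last bound in (c) improve by a factor $\iota$.*

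PROOF. Freedman's (1975) inequality states that, for martingale differences bounded by $M$, the probability that their sum exceeds $z$ in absolute value while their conditional variances sum to at most $V$ is at most $2\exp\{-z^2/(2V+2Mz/3)\}$.

For (a), apply it to the centred indicators $1\{Y_s\leqslant y\}$ on a grid of mesh $1/n$ in $[-R,R]$. Then use monotonicity and integrate by parts. The second assertion follows in the same way, since $|Y_t|>A_n$ implies $|\xi_t|>cA_n$. In particular, an interval of length $b\geqslant n^{-1/4}$ contains $O(nb)$ of the $Y_s$.

In (b)–(d) it suffices, by linearity, to treat single words. By Lipschitz continuity, $x$ may be restricted to a grid of mesh $n^{-3}$. A union bound then costs only logarithmic factors.

For (b), put $U_s=\delta_s(\Phi W)$. Then $U_sp_{s+j-1}=\partial_s\{\Phi(y_s)W_sp_{s+j-1}\}$. Since $\Phi$ is supported inside $(-R,R)$, the centring condition of Lemma 4.1 holds. Also

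$$U_s=\Phi'(Y_s)W_s+\Phi(Y_s)\delta_s(W).$$

For $s'\neq s$, the factors $\Phi(Y_{s'})$ and $\Phi'(Y_{s'})$ do not depend on $Y_s$. So Lemma 4.1 applies to the real and imaginary parts with $M=\tilde O([W]/b)$. By (a), we may take $V=\tilde O(n[W])$.

For (c), truncate $\zeta_t$ at $|\xi_t|\leqslant e^L(R+L)$ and recentre. On $\mathcal C$ this changes it by less than any power of $1/n$. Freedman's inequality applies with $M=\tilde O(1)$ and $V=O(n)$ in the first cases, and with $M=\tilde O(1/h)$ and $V=O(n/h)$ in the last.

For (d), apply (4.2) to an indicator. Parts (a) and (b) give

$$\hat E\,k^\circ_h(Y_s-x)O_{s+k}\leqslant\tilde O(r)+\tilde O(\hat E\,O_{s+k})\leqslant\iota.$$

Thus $V$ can be multiplied by $\iota$ in both preceding arguments. ∎

From now on we work on this event, intersected with $\{Y\in\mathcal C\}$. Part (a) gives

$$\|\hat\varphi-\bar\varphi\|_\infty=\tilde O(\bar h^{\bar k}+n^{-1/2}/\bar h)\leqslant\iota r,\tag{4.3}$$

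because $\bar k>2\beta$. It also shows that the first three derivatives of $\hat\varphi$ are bounded, since $n^{-1/2}\bar h^{-4}\leqslant n^{-c}$.

The next three lemmas apply to either run, provided that the penalties at the true first $d$ components are $\tilde O(\varepsilon^2)$. This is trivial in the first run and will be checked for the second. Write $\Delta_j=\hat\theta_j-\theta_j$ and

$$e_t=\hat\eta_t-\eta_t=\Delta_0+\sum_{i=1}^d\Delta_i(Y_{t-i})-u_t.$$

By (A1) and (4.1), $e_{s+k}$ has size $\tilde O(1)$ for $0\leqslant k\leqslant j$.

**LEMMA 4.3.** $\ n^{-1}\sum_{t=d+1}^n|e_t|^2+P_m(\hat m)+P_g(\hat g)=\tilde O(\varepsilon^2)$.

PROOF. Let $(\mu_t^0,\lambda_t^0)^{\rm T}=\eta_t-u_t$. Comparing $\hat m$ with the truncated true sequence gives

$$\frac1n\sum(\hat\mu_t-\mu_t)^2+P_m(\hat m)\leqslant\tilde O(\varepsilon^2)+\frac2n\sum\sigma_t\xi_t(\hat\mu_t-\mu_t^0).$$

The last term is $\tilde O(n^{-1/2})$ by Lemma 4.2(c).

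Next put $D_t=\hat\lambda_t-\lambda_t^0$ and

$$V_t=(Y_t-\hat\mu_t)^2e^{-2\lambda_t^0}=\xi_t^2+\tilde O(|\hat\mu_t-\mu_t|+\varepsilon).$$

Since $|D_t|\leqslant2L$, the difference of the volatility losses at time $t$ satisfies

$$D_t+\tfrac12V_t(e^{-2D_t}-1)\geqslant cD_t^2-(V_t-1)(D_t-cD_t^2).$$

The family $D_t-cD_t^2$ has mass $\tilde O(1)$. Lemma 4.2(c) and Cauchy–Schwarz give

$$\frac cn\sum D_t^2+P_g(\hat g)\leqslant\tilde O(\varepsilon^2)+\tilde O(\varepsilon)\Big(\frac1n\sum D_t^2\Big)^{1/2}.$$

This proves the claim. ∎

Passing from a small error in the sum to small errors in the components usually requires an assumption on the design. Here it follows from the model.

**LEMMA 4.4.** *We have $\max_{1\leqslant j\leqslant d}\sup_{|x|\leqslant A+2}|\Delta_j(x)|=\tilde O(\varepsilon^{2/3})$. On $\{|Y_s|\leqslant A_n\}$, the family $\Delta_j(Y_s)$ agrees with one of size at most $\iota$. The family*

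$$J_s=e_{s+j}-\Delta_j(Y_s)$$

*is the sum of a family of size at most $\iota$ and a family of size $\tilde O(1)$ all of whose words contain an indicator.*

PROOF. Take the test function with kernel $k^\circ$, bandwidth $b=\varepsilon^{2/3}$ and $|x|\leqslant A_n+1$. Since $\partial_se_{s+j}=\Delta_j'(Y_s)$,

$$\hat E\,\Phi(Y_s)\Delta_j'(Y_s)=\hat E\,\delta_s(\Phi e_{\cdot+j})-\hat E\{\Phi'(Y_s)+\Phi(Y_s)Z_s\}e_{s+j}.$$

By Lemmas 4.2 and 4.3, the right side is $\tilde O\{(nb)^{-1/2}+b^{-1/2}\varepsilon\}=\tilde O(b)$.

Let $F$ be the primitive of $\Delta_j'\bar\varphi$ with $\int FQ=0$. It is Lipschitz with a bounded constant. By Lemma 4.2(a), the left side equals

$$\int\Phi F'+\tilde O(n^{-1/2})=-F(x)+\tilde O(b).$$

Hence $F=\tilde O(b)$ on $[-A_n-1,A_n+1]$. Now

$$\Delta_j(x)-\Delta_j(x')=\frac{F(x)}{\bar\varphi(x)}-\frac{F(x')}{\bar\varphi(x')}+\int_{x'}^x\frac{F\bar\varphi'}{\bar\varphi^2}.$$

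Integrate over $x'$ against $Q$ and use the lower bounds for $\bar\varphi$. This proves the first assertion. It also gives $|\Delta_j|\leqslant n^{-c}$ on $[-A_n-1,A_n+1]$.

Let $\chi_n$ be a cutoff with bounded derivatives, equal to one on $[-A_n,A_n]$ and zero outside $[-A_n-1,A_n+1]$. Put $b_i=\|\Delta_i\|_2$ and $\alpha=\min(1/4,1-q)$. By (4.1) and (A1), the sizes of the functions $\chi_n\Delta_i$ sum to

$$\tilde O\Big\{\sum_i\min(n^{-c},b_i)^{1/4}b_i^{3/4}\Big\}=\tilde O\Big(n^{-c\alpha}\sum_ib_i^{1-\alpha}\Big)\leqslant\iota.$$

For $i\neq j$, the remaining term $\{(1-\chi_n)\Delta_i\}(Y_{s+j-i})$ is unchanged when multiplied by $O_{s+j-i}$. These terms have total size $\tilde O(1)$. The tail $u_{s+j}$ has size $O(\varepsilon)$.

Finally, solve the definition of $e_t$ for $\Delta_0$ and average absolute values over $t$. The preceding bounds, Lemma 4.3 and Lemma 4.2(a) give $|\Delta_0|\leqslant\iota$. ∎

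**LEMMA 4.5.** $\ \hat E\,\chi(Y_s)(\hat Z_s-Z_s)^2=\tilde O(\varepsilon^2+r)$.

PROOF. Up to a term that does not involve $G$, the criterion (2.2) equals

$$\tfrac12\hat E\,\chi(Y_s)(G_s-Z_s)^2+\hat E\,\delta_s(\chi G).\tag{4.4}$$

We first bound the second term uniformly over (2.1). Write $\nu=(\omega,\kappa)$ and

$$e^{{\rm i}\kappa^{\rm T}\hat\eta_t}=e^{{\rm i}\kappa^{\rm T}\eta_t}\{1+{\rm i}\kappa^{\rm T}e_t-\tfrac12(\kappa^{\rm T}e_t)^2\}+{\rm remainder}.\tag{4.5}$$

Because $\partial_s\eta_t$ and $\partial_se_t$ are bounded, both the remainder and its $\partial_s$-derivative are $O\{(1+|\kappa|)^3|e_t|^2\}$. The constraint on the $a_{k\nu}$ and Lemma 4.3 show that the remainders contribute $\tilde O(\varepsilon^2)$ in total.

We have $\|K_h*a\|_1\leqslant C\|a\|_1$ and $\|K_h*a\|_2\leqslant C\|a\|_1/h$. By (4.1), the polynomial parts have total size

$$\tilde O\Big\{h^{-1/2}\sum_{k,\nu}(1+|\nu|)^5\|a_{k\nu}\|_1\Big\}=\tilde O(h^{-1/2}).$$

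Lemma 4.2(b) now bounds the second term of (4.4) by $\tilde O(\varepsilon^2+r)$.

It remains to find one admissible $G$ close to $Z$. Multiply $\ell_y$ and $\ell_\eta$ by smooth cutoffs that equal one on $[-R,R]\times[-L,L]^2$ and are supported in $(-2R,2R)\times(-L-1,L+1)^2$. By (A3), their derivatives up to order seven are $O(R^{B+8})$. Parseval's identity and Cauchy–Schwarz show that their Fourier coefficients satisfy

$$\sum_\nu(1+|\nu|)^5|c_\nu|=O(R^{B+19/2}).$$

In (1.2), truncate these series at $|\nu|\leqslant n$, replace $\eta$ by $\hat\eta$, and replace $\theta_k'$ by $K_h*\theta_k'$. The resulting $G$ is admissible for large $n$, and

$$|G_s-Z_s|=\tilde O\Big(|e_s|+\sum_{k=1}^{j-1}\|\theta_k\|_\beta|e_{s+k}|+h^{\beta-1}\Big).$$

Its mean square is $\tilde O(\varepsilon^2+h^{2\beta-2})$. Since $\beta\geqslant2$, we have $h^{2\beta-2}\leqslant h^\beta=\tilde O(r)$. Comparing $\hat Z$ with this $G$ in (4.4) proves the lemma. ∎

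PROOF OF THEOREM 1. Let $A'=A+1$ in the first run and $A'=A$ in the second. Take $|x|\leqslant A'$ and put

$$\tau=\max_{1\leqslant j\leqslant d}\sup_{|y|\leqslant A'+1}|\Delta_j(y)|.$$

Write $t=s+j$ and $\Omega_s=w'(Y_s)+w(Y_s)\hat Z_s$. Taylor's formula gives

$$\rho(Y_t,\hat\eta_t)=\rho_t-N_te_t-e_t+\tilde O(|e_t|^2),\qquad N_t=\begin{pmatrix}0&0\\ \xi_t/\sigma_t&\xi_t^2-1\end{pmatrix}.\tag{4.6}$$

We insert this into (2.3) and treat the terms in turn.

*The martingale terms.* We can write

$$w'(y)=\frac{K_h(y-x)}{\hat\varphi(x)}+(y-x)K_h(y-x)f_1(y)+Q(y)f_2(y)+\Phi_x(y)f_3(y).$$

Here $f_1$ is the divided difference of $1/\hat\varphi$ between $y$ and $x$, $f_2=-1/\hat\varphi$ and $f_3=(1/\hat\varphi)'$. After a cutoff outside $[-A-2,A+2]$, these functions have bounded $\|\cdot\|_2$ norms.

Using (4.5) only to first order, $\hat Z_s$ is a family of mass $\tilde O(1)$ plus a remainder whose mean absolute value is $\tilde O(\varepsilon^2)$. Lemma 4.2(c) therefore gives

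$$\hat E\{\Omega_s-K_h(Y_s-x)/\hat\varphi(x)\}(\rho_t-N_te_t)=\tilde O(\varepsilon^2).$$

By Lemma 4.4 and Lemma 4.2(c) and (d),

$$|\hat E\,K_h(Y_s-x)N_te_t|\leqslant\iota r.$$

*The linear term.* We have the identity

$$-\hat E\,\Omega_se_t=\hat E\,w(Y_s)\Delta_j'(Y_s)-\hat E\,\delta_s(we_{\cdot+j})-\hat E\,w(Y_s)(\hat Z_s-Z_s)e_t.$$

The last term is $\tilde O(\varepsilon^2+\varepsilon r^{1/2})$ by Lemmas 4.3 and 4.5. The middle term is at most $\iota r$ by Lemma 4.4 and Lemma 4.2(b) and (d), applied with $\Phi=\Phi_x$ and $G_s=e_{s+j}/\hat\varphi(Y_s)$. By Lemma 4.2(a) and (4.3), the first term is within $\iota r$ of

$$\int\Phi_x\Delta_j'=-K_h*\Delta_j(x).$$

Adding this to $K_h*\hat\theta_j(x)$ in (2.3) leaves $K_h*\theta_j(x)$.

*The quadratic term.* We have $|\Omega_s|\leqslant\tilde O(1)+Ck_h^\circ(Y_s-x)$. When $|Y_s|\leqslant A'+1$, we also have $|e_t-J_s|\leqslant\tau$. Since $\partial_sJ_s=0$, identity (4.2) and Lemmas 4.2–4.4 give

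$$\hat E\,k_h^\circ(Y_s-x)|J_s|^2\leqslant\iota r+\tilde O\big(\hat E\,1\{|Y_s|\leqslant A'+1\}|J_s|^2\big)\leqslant\iota r+\tilde O(\varepsilon^2+\tau^2).$$

So the last term of (4.6) contributes at most $\iota r+\tilde O(\varepsilon^2+\tau^2)$.

If $2\gamma>\beta/(2\beta+1)$, then $\varepsilon^2\leqslant n^{-c}r$. Otherwise $r=\tilde O(\varepsilon^2)$. In both cases $\tilde O(\varepsilon r^{1/2})\leqslant\iota r+\tilde O(\varepsilon^2)$. We have proved

$$\left|\tilde\theta_j(x)-K_h*\theta_j(x)-\frac{\hat E\,K_h(Y_s-x)\rho_{s+j}}{\hat\varphi(x)}\right|\leqslant\iota r+\tilde O(\varepsilon^2+\tau^2).\tag{4.7}$$

The smoothing bias is $O(h^\beta)$. Apply Freedman's inequality as in Lemma 4.2(c), with $V=O(n/h)$ and $M=\tilde O(1/h)$. With probability $1-O(1/n)$, the kernel average in (4.7) is $O\{r(\log n)^{1/2}\}$ uniformly in $j$ and $x$.

In the first run, Lemma 4.4 gives $\tau^2=\tilde O(\varepsilon^{4/3})$. The error of $\tilde\theta_j^{(1)}$ on $[-A-1,A+1]$ is therefore $\tilde O(r+\varepsilon^{4/3})=O(\varepsilon)$. This verifies the condition on the penalties in the second run. For that run, Lemma 4.3 and the triangle inequality give $\tau=\tilde O(\varepsilon)$.

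Since $\tilde O(\varepsilon^2)\leqslant\iota r+\tilde O(n^{-2\gamma})$, inequality (4.7) now yields (2.4). The bounds on the bias and the kernel average yield (2.5). ∎

PROOF OF THEOREM 2. The right side of (2.4) is $o(r)$. By (4.3) and the ergodic theorem, $\hat\varphi(x)\to\varphi(x)>0$ in probability. It remains to treat the martingale sum $(nh)^{1/2}\hat E\,K_h(Y_s-x)\rho_{s+j}$.

Put $k=K^2/\int K^2$. The entries of the conditional covariance matrix of this sum are constant multiples of

$$\{1+o(1)\}\,\hat E\,k_h(Y_s-x)G_s,\qquad G_s=\sigma_{s+j}^l,\quad l=0,1,2.$$

Apply (4.2). The average of its first term tends to zero by Lemma 4.2(b). The test function converges boundedly, except at $x$, to

$$\Phi^0(y)=1\{y>x\}-\int_{-\infty}^yQ.$$

The sequence $\delta_s(G)$ is stationary and integrable. The ergodic theorem therefore gives

$$\hat E\,k_h(Y_s-x)G_s\to E\{Q(Y_s)G_s-\Phi^0(Y_s)\delta_s(G)\}$$

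in probability. This limit is continuous in $x$. Taking expectations in (4.2) shows that it is also the limit of $E\{k_h(Y_s-x)G_s\}$. Hence it equals $\varphi(x)s_{jl}(x)$.

The fourth moments of the summands add up to $O\{1/(nh)\}$. A martingale array whose conditional covariance converges in probability to a constant, and whose fourth moments have vanishing sum, is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). This gives the stated limit.

For joint convergence, index all sums by $t=s+j$. If $j\neq j'$, the pair $(Y_{t-j},Y_{t-j'})$ has a bounded density, so the conditional cross-covariance has expected absolute value $O(h)$. If $j=j'$ and $x\neq x'$, it vanishes for small $h$. ∎

PROOF OF COROLLARY 3.1. By (4.6) and Lemma 4.3, $\hat\kappa\to(E\xi_1^4-1)/4>0$ in probability. If $g_j$ is even, then so is $K_h*g_j$. Both assertions follow from Theorem 2. ∎

PROOF OF THEOREM 3. All innovations are standard normal. Let $T=8(\log n)^{1/2}$ and $a=c_0n^{-\gamma}/T$. Choose an odd, nondecreasing, 1-Lipschitz function $\psi$ with $\psi(y)=y$ on $[-T,T]$ and $\|\psi\|_\beta\leqslant CT$. For small $c_0$, all models below belong to $\mathcal P_n(\gamma)$. Unspecified components and presample values are zero.

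(i) Let $V_1,\dots,V_n$ be independent standard normal variables. In Model 1, take

$$f_j=a^2\psi,\qquad f_{2n}=a\psi,\qquad Y_{t-2n}=V_t\quad(1\leqslant t\leqslant n).$$

Consider also the ideal version in which $\psi$ is replaced by the identity. Put $W_t=aV_t+a^2Y_{t-j}$. In the ideal version, $Y_t=W_t+\xi_t$ if $f=m$, and $Y_t=e^{W_t}\xi_t$ if $f=g$.

With probability $1-O(1/n)$, all $|V_t|$ and $|\xi_t|$ are at most $T/4$. By induction, $|Y_t|\leqslant T/2$ and $|W_t|\leqslant aT/2$ on this event, and the two versions coincide.

In the ideal version, the joint density of $(W_t,Y_t)_{t\leqslant n}$ is proportional to

$$\prod_{t=1}^n\exp\Big\{-\frac{(W_t-a^2Y_{t-j})^2}{2a^2}\Big\}\,\pi(Y_t\mid W_t),$$

where $\pi(\cdot\mid W_t)$ is the density of ${\rm N}(W_t,1)$ or ${\rm N}(0,e^{2W_t})$, respectively. Given the whole sequence $W$, the $Y_t$ are therefore *independent and Gaussian*. For $t\leqslant n-j$, their precisions $P_t$ and means $\mu_t'$ are

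$$P_t=1+a^2,\qquad\mu_t'=(W_t+W_{t+j})/P_t\qquad\text{if }f=m,$$

$$P_t=e^{-2W_t}+a^2,\qquad\mu_t'=W_{t+j}/P_t\qquad\text{if }f=g.$$

For $t>n-j$, omit the terms $a^2$ and $W_{t+j}$. Put $\lambda_t'=-\frac12\log P_t$. If $\max_t|W_t|\leqslant aT/2$ and $n$ is large, then $|\mu_t'|,|\lambda_t'|\leqslant aT$.

In Model 0, compute $(\mu_t',\lambda_t')$ from a copy of $W$ that is independent of the innovations, and take

$$m_{2n}=g_{3n}=a\psi,\qquad Y_{t-2n}=\mu_t'/a,\qquad Y_{t-3n}=\lambda_t'/a\quad(1\leqslant t\leqslant n).$$

Except with probability $O(1/n)$, this model gives $Y_t=\mu_t'+e^{\lambda_t'}\xi_t$ for all $t\leqslant n$. The laws of the sample in Models 0 and 1 are thus within $O(1/n)$ in total variation. The values of $f_j(1)$ are $0$ and $a^2$. Under one of the two models, any estimator errs by at least $a^2/2$ with probability at least $1/2-O(1/n)$.

(ii) Put $b=a/(1-a^2)$, and consider the stationary Gaussian autoregression

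$$Y_t=-abY_{t-1}+aY_{t-n}+bY_{t-n-1}+(1-a^2-ab)^{1/2}\xi_t.$$

Substitution in the Yule–Walker equations shows that its autocovariance is $1$ at lag zero, $0$ at lags $1,\dots,n-1$, and $a$ at lags $n$ and $n+1$. Hence $Y_1,\dots,Y_n$ are exactly i.i.d. standard normal.

Replace each lagged value by its image under $\psi$. The new recursion is a contraction and has a stationary solution $Y'$ driven by the same innovations. The contraction property gives

$$E(Y_t-Y_t')^2\leqslant CE\{Y_t-\psi(Y_t)\}^2=O(n^{-30}).$$

Condition on the two coupled presamples. Along the linear path, the two conditional means differ by $O(n^{-15})$ in $L^2$. By the chain rule, the expected Kullback–Leibler divergence between the two laws of the sample is $O(n^{-29})$.

The sample from $Y'$ is therefore asymptotically indistinguishable from Gaussian white noise. The two stationary models have $m_1(1)=-ab$ and $m_1(1)=0$, and we conclude as in (i).

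(iii) This part is the classical argument. Put $h_0=(\log n/n)^{1/(2\beta+1)}$. As alternatives to white noise, let $f_1$ be one of $M\asymp1/h_0$ smooth bumps of height $c_1h_0^\beta$ and width $h_0$, with disjoint supports in $[1,2]$. The one-step densities are bounded, so each alternative has divergence at most $Cc_1^2nh_0^{2\beta+1}$ from white noise. For small $c_1$ this is at most $(\log M)/10$.

By Theorem 2.5 of Tsybakov (2009), under this divergence bound every estimator errs by at least half the minimal separation, under one of the hypotheses, with probability at least $4/5-o(1)$ as $M\to\infty$. This proves (iii). ∎
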